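\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Cost-Independent Robustness of Distributed Optimal Load Frequency Control,\\ and Its Limits under Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed optimal load frequency controllers that enforce line limits usually reconstruct the disturbance from the inertia and damping constants. The known tolerances to model error depend on the curvature of the costs and do not cover tiered prices. We show that a proximal primal--dual controller driven by local measurements has robustness margins that are the same for all separable convex costs. On a linearized network, one sufficiently slow tuning gives global convergence to the optimal set for every such cost, every feasible step disturbance, every machine model in a given compact set of stable models, and all time-varying delays below a given bound. If the steady-state damping is known accurately enough and there are no delays, sufficiently small nonlinear flow and loss terms are tolerated as well. Given a feasibility margin, the nominal frequency and the actual line limits are then restored exactly. We also prove two converse results for a persistently congested line. Every finite-dimensional time-invariant controller that is smooth near an exponentially stable optimal equilibrium is destabilized by enough inertia at the ends of the line. Where the optimal dispatch is unique and differentiable, a passive controller, smooth or not, can be optimal only if the loads at those two ends alone absorb a transfer across the line.
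\end{abstract}

\end{frontmatter}

\section{Introduction}
Controllable loads can regulate frequency at least cost with local measurements and little communication \cite{ZTLL}. Much of the appeal of this approach is that the controller need not know the machines. Without line limits, energy and passivity arguments give stability for all inertia and damping constants \cite{ZTLL,ZMD,Kasis}. The situation changes when line limits are imposed. The controllers of \cite{MZL,CZL,Wang} then rely on the local power disturbance, which is reconstructed, explicitly or implicitly, from the inertia $M_j$ and the damping $D_j$. These constants are poorly known.

Wang, Liu, Zhao, Ma and Wei \cite{Wang}, motivated by tiered prices, extended this design to nonsmooth costs. Their proof assumes strictly convex costs, a linear lossless network and an exact reconstruction. They suggest treating losses as unknown demand, and they test the controller on a detailed AC model. It is natural to ask whether a controller for such costs provably survives model error.

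Existing results do not answer this question. Damping errors are treated in \cite{MZL,CZL} for differentiable costs under further conditions. Feedback optimization replaces the disturbance by measured outputs; see \cite{Jokic} for nodal prices and \cite{Survey} for a recent account. The guarantees we know for hard output constraints or for model mismatch rely on strong convexity, strong monotonicity or exponential stability of the optimization dynamics, and their margins depend on the associated constants \cite{CDB,CSB,HBHD,Bianchin}. A tiered cost has zero curvature within a tier and a kink between tiers, and two tier prices can be arbitrarily close. The optimization dynamics can therefore be arbitrarily slow, and an argument based on their decay rate gives no margin common to all tariffs.

This work shows that common margins exist nevertheless, and that some knowledge of the machines is needed within two broad classes of controllers. All costs are separable and convex, with no smoothness or strict convexity.
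\begin{enumerate}
\item On a linearized network, bounds on the machines suffice (Theorem~\ref{thm:linear}). For any compact set of stable machine models, with linear governors of any fixed order, and any bound on the delays, one sufficiently slow tuning gives global convergence to the optimal set for all costs, limits and feasible step disturbances.
\item Without delays, a sufficiently small damping error can be combined with sufficiently small nonlinear flow and loss terms, with a margin independent of the costs (Theorem~\ref{thm:nonlinear}). Given a feasibility margin, the limit has nominal frequency, respects the actual line limits, and is optimal for the loss-corrected linear problem.
\item If a line is persistently congested, no smooth finite-dimensional time-invariant controller makes an optimal equilibrium exponentially stable for all inertias (Theorem~\ref{thm:inertia}). This includes centralized controllers. Passive controllers of any kind are also excluded where the optimal dispatch is unique and differentiable, except in one collocated situation (Theorem~\ref{thm:passive}).
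\end{enumerate}

The controller is a proximal augmented Lagrangian flow of a familiar type (cf.\ \cite{Gao,DKJ}). What is new in its analysis are two input--output bounds whose gains do not involve the costs, one in $L^2$ and one in total variation. The first uses the primal-plus-dual gap of Hong and Luo \cite{HL}, with their problem-dependent error bound replaced by one that depends only on the constraint matrix. The second uses the bounded variation of products of paracontractions \cite{VEB}. Both use sign-conformal vectors, a classical tool in proximity theory \cite{HS,Cole}.

Section~2 gives the preliminaries and the model, and Section~3 the optimization problem and the controller. Section~4 proves the two convergence theorems and Section~5 the two converse results. Section~6 works through examples, and Section~7 concludes.

\section{Problem Description}
\subsection{Preliminaries and notations}
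\subsubsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_R^2=z\T Rz$, $\one$ for the all-ones vector and $\mathbf e_j$ for a coordinate vector. For a signal $v$, $\|v\|_{q,T}$ is its norm in $L^q[0,T]$. Thus $\|\dot v\|_{1,T}$ is the total variation of $v$ on $[0,T]$. The letter $c$ denotes a constant that may change between occurrences. Differential relations hold almost everywhere.

\subsubsection{Preliminaries}
For a closed proper convex function $h$ and $\alpha>0$, the point $\hat x=\prox_{\alpha h}(a)$ is characterized by $(a-\hat x)/\alpha\in\partial h(\hat x)$. If $h$ is separable, each $\hat x_j$ is a nondecreasing $1$-Lipschitz function of $a_j$, and
\begin{equation}\label{eq:mono}
(\gamma_j-\gamma'_j)(x_j-x'_j)\ge0\quad\text{for every }j,\qquad \gamma\in\partial h(x),\ \gamma'\in\partial h(x').
\end{equation}
A signal in $L^2[0,\infty)$ whose derivative is also in $L^2$ tends to zero.

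The next lemma is a continuous-time consequence of a result in \cite{VEB}. We include a proof.

\begin{lemma}\label{lem:switch}
Let $H_1,\dots,H_q$ be matrices such that $\langle H_i\xi,\xi\rangle\ge\epsilon\langle H_i\xi,H_i\xi\rangle$ for all $\xi$, for some $\epsilon>0$ and a common inner product. There is a constant $c$ with the following property. Let $\xi(t)$ be absolutely continuous and $e(t)\ge0$ integrable. If for almost every $t$ some nonnegative combination $H$ of the $H_i$ satisfies $\|\dot\xi+H\xi\|\le e(t)$, then
\[
\|\dot\xi\|_{1,T}\le c\,\big(\|\xi(0)\|+\|e\|_{1,T}\big)\qquad\text{for all }T.
\]
\end{lemma}
\begin{proof}
By equivalence of norms, we may use the norm of the given inner product. The matrices $T_i=I-\epsilon H_i$ satisfy
\begin{equation}\label{eq:step}
\|T_i\xi-\xi\|^2\le\|\xi\|^2-\|T_i\xi\|^2 .
\end{equation}
An orbit is a finite sequence $\xi_0,\dots,\xi_N$ in which each step applies one $T_i$. Its length is $\mathcal L=\sum_t\|\xi_{t+1}-\xi_t\|$. We show by induction on $q$ that every orbit satisfies
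\begin{equation}\label{eq:length}
\mathcal L^2\le c\,(\|\xi_0\|^2-\|\xi_N\|^2).
\end{equation}
The case $q=0$ is trivial. Let $Z$ be the common kernel of the $H_i$. Applying the hypothesis to $\xi+tz$, with $z\in Z$ and $t\in\mathbb R$, gives $H_i\xi\perp Z$. Removing the $Z$-component of an orbit thus changes neither side of \eqref{eq:length}, and we assume that the orbit lies in $Z^\perp$.

Cut the orbit into blocks, each ending as soon as it has used all $q$ matrices, and a remainder. The remainder misses a matrix, and so does a block without its last step. By induction and \eqref{eq:step}, all these pieces satisfy \eqref{eq:length} with a common constant. This settles orbits with no block.

Consider a block of length $\mathcal L$ starting at $\xi$. Each $T_i$ is applied at a point within $\mathcal L$ of $\xi$, so $\|T_i\xi-\xi\|\le3\mathcal L$. Since $\max_i\|T_i\xi-\xi\|$ is a norm on $Z^\perp$, we get $\|\xi\|\le c\mathcal L$. Hence each block removes a fixed fraction of $\|\xi\|^2$. Summing a geometric series bounds the total length by $c\|\xi_0\|$. The first block alone removes a fixed fraction of $\|\xi_0\|^2$, which proves \eqref{eq:length}.

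Let $\mathcal N(\xi)$ be the supremum of the lengths of the orbits starting at $\xi$. It is a finite seminorm, hence Lipschitz, and $\mathcal N(T_i\xi)\le\mathcal N(\xi)-\epsilon\|H_i\xi\|$. For a nonnegative combination $H$ and small $t>0$, the point $\xi-tH\xi$ is a convex combination of $\xi$ and the $T_i\xi$. Therefore $\mathcal N(\xi-tH\xi)\le\mathcal N(\xi)-t\|H\xi\|$. Along the given curve this yields $\frac{d}{dt}\mathcal N(\xi)\le-\|\dot\xi\|+c\,e(t)$, and integration finishes the proof.
\end{proof}

\subsection{Network model}
The network is a connected graph with $n$ buses, incidence matrix $C$ and diagonal matrix $B\succ0$ of line parameters. Let $L=CBC\T$. The bus angles are $\theta$, the frequency deviations are $\omega=\dot\theta$, and the angle differences are $\vartheta=C\T\theta$. With disturbance $P^m$ and controllable load $P^l$, the dynamics are
\begin{subequations}\label{eq:plant}
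\begin{align}
M\dot\omega&=P^m-P^l-D\omega+C_g\zeta-CF-\lambda(\vartheta),\\
\dot\zeta&=A_g\zeta+B_g\omega,\qquad F=B\vartheta+\psi(\vartheta).
\end{align}
\end{subequations}
The matrices $M$ and $D\succ0$ are diagonal, with $M_j>0$ at generator buses and $M_j=0$ at load buses. The state $\zeta$, which may be absent, describes turbines and governors. The vector $F$ contains the line flows, $\psi$ is their nonlinear part, and $\lambda$ represents losses. We call the network \emph{linear} if $\psi=0$ and $\lambda=0$. The linear network without $\zeta$ is the model of \cite{Wang}.

Put $u=P^m-P^l-C\psi(\vartheta)-\lambda(\vartheta)$. After eliminating the load-bus frequencies, \eqref{eq:plant} takes the form $\dot x_p=A_px_p+B_pu$. Here $x_p=(\vartheta,\omega_g,\zeta)$, where $\vartheta\in\range C\T$ and $\omega_g$ collects the generator frequencies.

\begin{assumption}\label{as:plant}
The machine model $(M,D,A_g,B_g,C_g)$ belongs to a compact set $\U$ of models with the same generator buses and the same dimensions. For each model, $A_g$ and $A_p$ are Hurwitz, and the steady-state damping $d=(D+C_gA_g^{-1}B_g)\one$ has positive entries.
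\end{assumption}

Without governors, $A_p$ is Hurwitz by the usual energy argument. Any compact box of positive inertias and dampings is then admissible, however large.

Let $d_\Sigma=\one\T d$ and $\bar\omega=\one\T u/d_\Sigma$. For constant $u$, the steady state has $\omega=\bar\omega\one$ and $L\theta=u-d\bar\omega$. Define
\[
\eta=(\eta_1,\eta_2)=(\omega-\bar\omega\one,\ L\theta-u+d\bar\omega),\qquad o=(\omega,\vartheta),\qquad \tilde x_p=x_p+A_p^{-1}B_pu .
\]
Then $\dot{\tilde x}_p=A_p\tilde x_p+A_p^{-1}B_p\dot u$. Moreover, $\eta$ is linear in $\tilde x_p$, and $\dot o$ is linear in $(\tilde x_p,\dot u)$. By Young's convolution inequality and compactness of $\U$, one constant $\Gamma$ satisfies
\begin{equation}\label{eq:plantgain}
\|\eta\|_{q,T}+\|\dot o\|_{q,T}\le\Gamma\big(\|\tilde x_p(0)\|+\|\dot u\|_{q,T}\big),\qquad q=1,2,
\end{equation}
for all $T$ and all models in $\U$.

\section{Problem Formulation}
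\subsection{Optimization problem}
With virtual flows $V$ and virtual angles $\phi$, the optimal load control problem is
\begin{subequations}\label{eq:olc}
\begin{align}
\min_{P,V,\phi}\quad&f(P)=\sum\nolimits_jf_j(P_j)\\
\text{s.t.}\quad&P+CV=P^m,\qquad V-BC\T\phi=0,\\
&\underline P\le P\le\overline P,\qquad\underline F\le V\le\overline F,\qquad|\phi_j|\le\overline\phi .\label{eq:box}
\end{align}
\end{subequations}
All limits are finite, and a bus without controllable load has $\underline P_j=\overline P_j$. We take $\overline\phi>\sum_{ij}\max(|\underline F_{ij}|,|\overline F_{ij}|)/B_{ij}$, so that the bound on $\phi$ excludes no dispatch.

\begin{assumption}\label{as:cost}
Each $f_j:\mathbb R\to\mathbb R$ is convex.
\end{assumption}

Let $x=(P,V,\phi)$. Let $\X$ be the box \eqref{eq:box}, $\Delta$ its diameter, and $\Omega=[\underline P,\overline P]$. Let $G$ be a Lipschitz constant of $f$ on $\Omega$. Define the separable function $h(x)=f(P)$ on $\X$ and $h=+\infty$ elsewhere. Problem \eqref{eq:olc} minimizes $h$ subject to $Ax=b$, where
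\[
A=\begin{pmatrix}I&C&0\\0&I&-BC\T\end{pmatrix},\qquad b=\begin{pmatrix}P^m\\0\end{pmatrix}.
\]
A right-hand side $b'$ is \emph{feasible} if $b'\in A\X$, and $f^*(b')$ then denotes the optimal value. Let $\chi$ be any constant such that
\begin{equation}\label{eq:chi}
\|\xi\|\le\chi\|A\xi\|\quad\text{whenever the columns of $A$ in the support of $\xi$ are linearly independent.}
\end{equation}
Such a constant exists and can be chosen from $C$ and $B$ alone. The first column of $A$ shows that $\chi\ge1$ and $\|A\|\ge1$.

\subsection{Controller Design}
Each bus measures its frequency, and the flows and angle differences on its lines. On a linear network the flows determine the angle differences. The controller is
\begin{subequations}\label{eq:ctrl}
\begin{align}
w&=\begin{pmatrix}w_1\\w_2\end{pmatrix}=\begin{pmatrix}C(V-F)-K\omega\\V-F-B(C\T\phi-\vartheta)\end{pmatrix},\\
\dot x&=\frac g\alpha\Big[\prox_{\alpha h}\big(x-\alpha A\T(y+w)\big)-x\Big],\\
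\dot y&=g\beta w,\qquad P^l=P,
\end{align}
\end{subequations}
where $K$ is diagonal and $g,\alpha,\beta>0$. The vector $y$ contains the bus and line prices. Only neighbors communicate, since $A$ has the sparsity of the network and $h$ is separable. For a tiered price, the proximal map is a scalar piecewise linear function.

We always take $x(0)\in\X$. Since $x$ moves toward a point of $\X$, it stays there, and the load limits hold at all times.

\begin{remark}[Delays]\label{rem:delay}
Expand $A\T(y+w)$ and $w$ as sums of multiples of the components of $(x,y,\omega,\vartheta,F)$. By \emph{delays bounded by $\tau$} we mean that each term is evaluated at its own time $\max(0,t-\tau'(t))$, with $\tau'$ measurable and $0\le\tau'\le\tau$. This covers unequal communication and measurement delays, asynchronous sampling, and bounded runs of lost packets. If $\psi$ and $\lambda$ are Lipschitz, the closed loop is globally Lipschitz in its history and has a unique solution on $[0,\infty)$.
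\end{remark}

\section{Optimality and Convergence}
We first bound the optimality error by residuals, and then treat the linear and the nonlinear network.

\subsection{Optimality}
For a symmetric matrix $R\succeq I$ and $z=Ax-b$, define
\[
\Phi(x,y)=h(x)+y\T z+\tfrac12\|z\|_R^2,\qquad\Phi_*(y)=\min_x\Phi(x,y).
\]
By strict convexity in $z$, all minimizers of $\Phi(\cdot,y)$ have the same $z$. By Danskin's theorem, $\Phi_*$ is continuously differentiable and $\nabla\Phi_*(y)$ is this common value.

\begin{lemma}\label{lem:opt}
Suppose Assumption \ref{as:cost} holds.
\begin{enumerate}
\item If $v\in\partial_x\Phi(\hat x,y)$, then $\|A\hat x-b-\nabla\Phi_*(y)\|_R\le\chi\|v\|$.
\item The least-norm optimal solution $S(b')$ is $\chi$-Lipschitz on $A\X$. In particular, $f^*$ is $G\chi$-Lipschitz there.
\item If $\gamma\in\partial h(\hat x)$ and $\gamma-p\in\range A\T$, then $0\le h(\hat x)-f^*(A\hat x)\le\Delta\|p\|$.
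\end{enumerate}
\end{lemma}
\begin{proof}
Given $\xi$, let $\mathcal K(\xi)$ be the set of all $\xi'$ such that $A\xi'=A\xi$ and each $\xi'_j$ is a nonnegative multiple of $\xi_j$. This polyhedron contains $\xi$ and lies in an orthant, so it has a vertex. Each vertex is supported on linearly independent columns of $A$. By \eqref{eq:chi}, its norm is at most $\chi\|A\xi\|$.

1) Let $x'$ minimize $\Phi(\cdot,y)$ and put $\xi=\hat x-x'$, so that $A\xi=A\hat x-b-\nabla\Phi_*(y)$. By \eqref{eq:mono}, $v=q+A\T RA\xi$ with $q_j\xi_j\ge0$ for all $j$. A vertex $\xi'$ of $\mathcal K(\xi)$ satisfies $q\T\xi'\ge0$. Hence
\[
\|A\xi\|_R^2=(A\xi')\T RA\xi\le v\T\xi'\le\chi\|v\|\,\|A\xi\|_R .
\]

2) Add $\epsilon\|x\|^2$ to $h$, and let $\xi$ be the difference of the minimizers for two feasible right-hand sides. The constraints are polyhedral and $f$ is finite, so each minimizer has a subgradient in $\range A\T$. The difference $q$ of these subgradients satisfies $q_j\xi_j>0$ whenever $\xi_j\ne0$. A nonzero recession direction $\xi'$ of $\mathcal K(\xi)$ would have $A\xi'=0$ and $q\T\xi'>0$, which is impossible. Thus $\mathcal K(\xi)$ is the convex hull of its vertices, and $\|\xi\|\le\chi\|A\xi\|$. As $\epsilon\downarrow0$, the minimizers converge to the least-norm solutions.

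3) Apply the subgradient inequality between $\hat x$ and $S(A\hat x)$, whose difference lies in $\ker A$.
\end{proof}

\subsection{Convergence with unknown machines and delays}
Fix a feasible $b$, write $z=Ax-b$, and consider the perturbed flow
\begin{equation}\label{eq:pert}
\begin{gathered}
\hat x=\prox_{\alpha h}\big(x-\alpha A\T(y+Rz)-\alpha e_1\big),\qquad p=(x-\hat x)/\alpha,\\
\dot x=-gp,\qquad\dot y=g\beta(Rz+e_2),
\end{gathered}
\end{equation}
where $e=(e_1,e_2)$ is measurable and locally bounded. Define
\[
W=\big[\Phi(x,y)-\Phi_*(y)\big]+\big[f^*(b)-\Phi_*(y)\big],\qquad\rho=\big(\|p\|^2+\beta\|z\|_R^2\big)^{1/2}.
\]
Both brackets are nonnegative. The usual quadratic Lyapunov function would pair $e$ with the distance to an optimum, which $\rho$ does not control. The function $W$ pairs it with $\rho$ itself.

\begin{lemma}\label{lem:L2}
Suppose Assumption \ref{as:cost} holds, $\alpha\le1$, $\alpha\|A\T RA\|\le1$ and $\beta=1/(16\chi^2)$. Along \eqref{eq:pert},
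\begin{equation}\label{eq:Wdot}
\dot W\le\tfrac g4\big(-\rho^2+9\|e\|^2\big),\qquad\text{and hence}\qquad\|\rho\|_{2,T}\le2\sqrt{W(0)/g}+3\|e\|_{2,T}.
\end{equation}
\end{lemma}
\begin{proof}
The proximal step gives
\begin{equation}\label{eq:gamma}
\gamma:=p-e_1-A\T(y+Rz)\in\partial h(\hat x).
\end{equation}
Thus $v=(I-\alpha A\T RA)p-e_1$ belongs to $\partial_x\Phi(\hat x,y)$, and $\|v\|\le\|p\|+\|e_1\|$. Also $\|A(x-\hat x)\|_R=\alpha\|Ap\|_R\le\|p\|$. Lemma \ref{lem:opt}(1) yields
\begin{equation}\label{eq:eb}
\|z-\nabla\Phi_*(y)\|_R\le2\chi\|p\|+\chi\|e_1\| .
\end{equation}
By convexity, $\frac d{dt}h(x)\le\frac g\alpha\big(h(\hat x)-h(x)\big)\le-g\gamma\T p$. Together with \eqref{eq:gamma}, this gives
\[
\dot W/g\le-(p-e_1)\T p+\beta\big(2(z-\nabla\Phi_*(y))-z\big)\T(Rz+e_2).
\]
Put $a_1=\|p\|$ and $a_2=\sqrt\beta\|z\|_R$. Using \eqref{eq:eb}, $R\succeq I$ and $\sqrt\beta=1/(4\chi)\le1/4$, we obtain
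\begin{align*}
\dot W/g&\le-a_1^2+a_1\|e_1\|-a_2^2+\tfrac14a_2\|e_2\|+\big(a_1+\tfrac12\|e_1\|\big)\big(a_2+\tfrac14\|e_2\|\big)\\
&\le-\tfrac12\rho^2+\sqrt2\,\rho\|e\|+\tfrac1{16}\|e\|^2\le-\tfrac14\rho^2+\tfrac94\|e\|^2 .
\end{align*}
Integration and $W\ge0$ give the second inequality.
\end{proof}

\begin{theorem}\label{thm:linear}
Suppose Assumption \ref{as:plant} holds and the network is linear. Fix $\tau\ge0$ and choose
\[
\beta=\frac1{16\chi^2},\qquad K=kI\ \text{ with }\ k\ge(80\chi\|A\|)^2\max_\U d_\Sigma,\qquad\alpha=\frac{\min_\U d_\Sigma}{nk\|A\|^2}.
\]
There is $g_0>0$, depending only on $A,\U,k,\tau$, such that the following holds for $0<g\le g_0$. Take any model in $\U$, any delays bounded by $\tau$, any costs satisfying Assumption \ref{as:cost}, any limits, any constant $P^m$ for which \eqref{eq:olc} is feasible, and any initial state with $x(0)\in\X$. Then:
\begin{enumerate}
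\item $\omega\to0$, $F-V\to0$, and the distance from $x$ to the optimal set of \eqref{eq:olc} tends to zero. In particular, the line limits are met asymptotically.
\item With a constant $c$ independent of the costs, of $P^m$ and of the initial state,
\[
\int_0^\infty\Big(\|\omega\|^2+\|F-V\|^2+\frac{|f(P^l)-f^*(b)|^2}{(1+G)^2}\Big)dt\le c\,\big(1+G+\|y(0)\|+\|\tilde x_p(0)\|^2\big).
\]
\item If $b$ is an interior point of $A\X$, then $y$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
We first write the closed loop in the form \eqref{eq:pert}. Let $z=(z_1,z_2)=Ax-b$ and $\sigma=\one\T z_1$. Here $u=P^m-P$, so $\bar\omega=-\sigma/d_\Sigma$. Without delays,
\[
w_1=z_1+(k\one-d)\,\sigma/d_\Sigma-k\eta_1-\eta_2,\qquad w_2=z_2 .
\]
Put $\nu=nk/d_\Sigma\ge1$ and $R=\diag\big(I+(\nu-1)\one\one\T/n,\ I\big)$. This matrix depends on the unknown model and is used only in the analysis. Since $\|R\|=\nu$, the hypotheses of Lemma \ref{lem:L2} hold. The vector $w-Rz$ has second block zero and first block
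\begin{equation}\label{eq:mismatch}
(\one/n-d/d_\Sigma)\,\sigma-k\eta_1-\eta_2 .
\end{equation}
Thus \eqref{eq:pert} holds with $e_1=A\T(w-Rz)$ and $e_2=w-Rz$, plus the errors caused by the delays.

We have $\|\one/n-d/d_\Sigma\|\le1$ and $\|z\|_R^2\ge\nu\sigma^2/n=k\sigma^2/d_\Sigma$. The first term of \eqref{eq:mismatch} therefore contributes to $\|e\|$ at most
\[
2\|A\|\,|\sigma|\le8\chi\|A\|\sqrt{d_\Sigma/k}\;\rho\le\rho/10 .
\]
The delay errors at time $t$ are at most $c\int_{\max(0,t-\tau)}^t(\|\dot x\|+\|\dot y\|+\|\dot o\|)$. Their $L^2[0,T]$ norm is thus at most $c\tau(\|\dot x\|_{2,T}+\|\dot y\|_{2,T}+\|\dot o\|_{2,T})$. Applying \eqref{eq:plantgain} with $\dot u=-\dot P$ gives
\[
\|e\|_{2,T}\le\tfrac1{10}\|\rho\|_{2,T}+c_1\big(\|\dot x\|_{2,T}+\|\dot y\|_{2,T}+\|\tilde x_p(0)\|\big).
\]
From \eqref{eq:pert} and $\beta\le1$,
\[
\|\dot x\|_{2,T}+\|\dot y\|_{2,T}\le c_2\,g\,\big(\|\rho\|_{2,T}+\|e\|_{2,T}\big).
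\]
The constants $c_1,c_2$ depend only on $A,\U,k,\tau$. Set $g_0=1/(10c_1c_2)$. Then $\|e\|_{2,T}\le\frac29\|\rho\|_{2,T}+\frac{10}9c_1\|\tilde x_p(0)\|$, and \eqref{eq:Wdot} gives
\begin{equation}\label{eq:rho}
\|\rho\|_{2,T}\le6\sqrt{W(0)/g}+10c_1\|\tilde x_p(0)\|\qquad\text{for all }T.
\end{equation}
Hence $p,z,e,\dot x,\eta$ and $\dot o$ belong to $L^2[0,\infty)$.

1) The signals $\omega=\bar\omega\one+\eta_1$ and $C(V-F)=z_1+d\bar\omega-\eta_2$ are in $L^2$. The vector $V-F-z_2=BC\T(\phi-\theta)$ lies in $\range(BC\T)$, on which $C$ is injective. So $V-F\in L^2$. By \eqref{eq:gamma} and Lemma \ref{lem:opt}(2,3),
\[
|f(P)-f^*(b)|\le G\|p\|+\Delta\|p-e_1\|+G\chi(\|z\|+\|p\|),
\]
so the cost error is in $L^2$. The derivatives of $\omega$, $V-F$, $z$ and $f(P)$ are in $L^2$ as well. Therefore $\omega$, $V-F$, $z$ and the cost error tend to zero. Every limit point of $x$ in the compact set $\X$ is then optimal.

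2) The function $W$ is unchanged when a constant is added to $f$, and $\|z\|\le\|A\|\Delta$ on $\X$. Hence $W(0)\le c(1+G+\|y(0)\|)$. Insert this in \eqref{eq:rho} and in the estimates of part 1).

3) By \eqref{eq:Wdot}, $W$ is bounded, so $\Phi_*(y)\ge f^*(b)-W$ is bounded below. For some $\epsilon>0$, every vector $z$ of norm $\epsilon$ equals $Ax-b$ for some $x\in\X$. Choosing $z$ opposite to $y$ gives $\Phi_*(y)\le\max_\Omega f+\nu\epsilon^2/2-\epsilon\|y\|$. Thus $y$ is bounded.
\end{proof}

\begin{remark}
In the terms of the load estimate in \cite[Remark 4]{Wang}, this tuning replaces every inertia by zero and every damping constant by one overestimate $k$. No retuning is needed when a tariff or a limit changes.
\end{remark}

\subsection{Convergence with nonlinear flows and losses}
Nonlinear flows and losses shift the right-hand side $b$ permanently, so Lemma \ref{lem:L2} does not apply. With tiered costs, an arbitrarily small shift can make the optimal prices jump. We show that the movement of $x$ is nevertheless controlled by that of $b$.

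Let $\hat b(t)$ be locally absolutely continuous, and not necessarily feasible. Consider
\begin{equation}\label{eq:moving}
\begin{gathered}
z=Ax-\hat b(t),\qquad\hat x=\prox_{\alpha h}\big(x-\alpha A\T(y+z)\big),\qquad p=(x-\hat x)/\alpha,\\
r=(p,-\beta z),\qquad(\dot x,\dot y)=-g\,r+e(t),
\end{gathered}
\end{equation}
with $e$ locally integrable.

\begin{lemma}\label{lem:TV}
Suppose Assumption \ref{as:cost} holds and $\alpha\beta<1$. There is a constant $c$, depending only on $A,\alpha,\beta$, such that every solution of \eqref{eq:moving} satisfies
\[
\|\dot x\|_{1,T}+\|\dot r\|_{1,T}\le c\,\big(\Delta+\|r(0)\|+\|\dot{\hat b}\|_{1,T}+\|e\|_{1,T}\big)\qquad\text{for all }T.
\]
\end{lemma}
\begin{proof}
1) \emph{Variation of $r$.} The scalar proximal maps are nondecreasing and $1$-Lipschitz. Hence $\dot{\hat x}=\Lambda\big(\dot x-\alpha A\T(\dot y+\dot z)\big)$, where $\Lambda(t)$ is diagonal with entries in $[0,1]$. Define the linear map
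\[
H_\Lambda(\xi,\upsilon)=(\pi,-\beta A\xi),\qquad\alpha\pi=\xi-\Lambda\big(\xi-\alpha A\T(\upsilon+A\xi)\big).
\]
Then $\|\dot r-H_\Lambda(\dot x,\dot y)\|\le c\|\dot{\hat b}\|$, and so
\[
\|\dot r+gH_\Lambda r\|\le c\,(\|\dot{\hat b}\|+\|e\|).
\]
The map $H_\Lambda$ is affine in $\Lambda$. It is therefore a convex combination of the finitely many maps for which $\Lambda$ has entries in $\{0,1\}$, and these do not depend on $h$.

Since $\alpha\beta<1$, the quadratic form $\|\xi\|^2+\alpha\|\upsilon+A\xi\|^2+(1/\beta-\alpha)\|\upsilon\|^2$ defines an inner product. From $\Lambda(I-\Lambda)\succeq0$ we get $(\xi-\alpha\pi)\T\big(\pi-A\T(\upsilon+A\xi)\big)\ge0$. In this inner product it follows that
\begin{align*}
\big\langle H_\Lambda(\xi,\upsilon),(\xi,\upsilon)\big\rangle&=\xi\T\pi+\alpha(A\pi)\T(\upsilon+A\xi)-\upsilon\T A\xi-\alpha\beta\|A\xi\|^2\\
&\ge\alpha\|\pi\|^2+(1-\alpha\beta)\|A\xi\|^2 .
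\end{align*}
The right side dominates a fixed positive multiple of $\|H_\Lambda(\xi,\upsilon)\|^2$. Lemma \ref{lem:switch} now gives the bound on $\|\dot r\|_{1,T}$.

2) \emph{Variation of $x$.} We compare $\hat x$ with $x^\circ=S(A\hat x)$, the optimum for the right-hand side that $\hat x$ currently satisfies. Since $A\hat x=\hat b+z-\alpha Ap$, Lemma \ref{lem:opt}(2) gives $\|\dot x^\circ\|\le c(\|\dot{\hat b}\|+\|\dot r\|)$. The difference $\xi=\hat x-x^\circ=x-\alpha p-x^\circ$ lies in $\ker A$, and
\begin{equation}\label{eq:xi}
\|\xi(0)\|\le\Delta,\qquad\|\dot\xi+gp\|\le c\,\big(\|\dot{\hat b}\|+\|\dot r\|+\|e\|\big).
\end{equation}
We have $p-A\T(y+z)\in\partial h(\hat x)$, and $\partial h(x^\circ)$ meets $\range A\T$. By \eqref{eq:mono}, there is a vector $q$ with $p-q\in\range A\T$ and $q_j\xi_j\ge0$ for all $j$.

Let $J=\{j:\xi_j(t)=0\}$, and let $\Pi_J$ be the orthogonal projector onto $\{\xi'\in\ker A:\xi'_j=0\text{ for }j\in J\}$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence, for almost every $t$, we have $\Pi_J\dot\xi=\dot\xi$ as well as $\Pi_J\xi=\xi$. Furthermore,
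\[
\Pi_Jp=\Pi_Jq=\sum_{j\notin J}\frac{q_j}{\xi_j}\,\big(\Pi_J\mathbf e_j\mathbf e_j\T\Pi_J\big)\,\xi .
\]
The coefficients are nonnegative. The matrices in parentheses range over a finite set determined by $A$, and are symmetric and positive semidefinite with norm at most one. Projecting $\dot\xi+gp$ by $\Pi_J$ and using \eqref{eq:xi}, we can apply Lemma \ref{lem:switch} to $\xi$. With part 1), this bounds $\|\dot\xi\|_{1,T}$ as required. Finally, $x=\xi+x^\circ+\alpha p$.
\end{proof}

\begin{theorem}\label{thm:nonlinear}
Suppose Assumption \ref{as:plant} holds, $\alpha\beta<1$, and there are no delays. There are $\ell_0,g_0,c>0$, depending only on $A,\U,\alpha,\beta$, with the following property. Take any model in $\U$, any costs satisfying Assumption \ref{as:cost}, any limits, and any initial state with $x(0)\in\X$. Let $0<g\le g_0$ and $\ell\le\ell_0$. Suppose that $\psi$ and $\lambda$ are $\ell$-Lipschitz and vanish at zero, and that $\|K\one-d\|\le\ell$.
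\begin{enumerate}
\item For every locally absolutely continuous disturbance and every $T$,
\[
\int_0^T\|\dot P^l\|\,dt\le c_0+c\int_0^T\|\dot P^m\|\,dt,
\]
where $c_0$ depends on the limits and the initial data, but not on the costs or on $y(0)$.
\item Let $P^m$ be constant, and suppose that every $b'$ with $\|b'-b\|\le c\,\ell\max_{P\in\Omega}\|P^m-P\|$ is feasible. Then $(x,\omega,\vartheta)$ converges to a point. In the limit, $\omega=0$, the actual flows satisfy $\underline F\le F\le\overline F$, and $x$ minimizes $h$ subject to
\[
Ax=\big(P^m-\lambda(\vartheta_\infty),\ \psi(\vartheta_\infty)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We take $\ell_0\le1$, so that $\|K\|$ is bounded in terms of $\U$.

1) Substituting $CF=L\theta+C\psi(\vartheta)$ and the definition of $\eta$ gives
\[
w=Ax-\hat b-(K\eta_1+\eta_2,\ 0),\qquad\hat b=\big(P^m-\lambda(\vartheta)+(K\one-d)\bar\omega,\ \psi(\vartheta)\big).
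\]
The proximal map is nonexpansive, so the controller has the form \eqref{eq:moving} with $\|e\|\le cg\|\eta\|$. Put
\[
X_T=\|\dot x\|_{1,T},\qquad I_T=\Delta+\|r(0)\|+\|\tilde x_p(0)\|+\|\dot P^m\|_{1,T}.
\]
The definition of $u$ gives $\|\dot u\|_{1,T}\le I_T+X_T+c\ell\|\dot\vartheta\|_{1,T}$. For small $\ell_0$, combining this with \eqref{eq:plantgain} yields
\[
\|\dot u\|_{1,T}+\|\dot o\|_{1,T}+\|\eta\|_{1,T}\le c\,(I_T+X_T).
\]
Therefore $\|\dot{\hat b}\|_{1,T}+\|e\|_{1,T}\le I_T+c(\ell+g)(I_T+X_T)$, and Lemma \ref{lem:TV} gives
\[
X_T+\|\dot r\|_{1,T}\le cI_T+c(\ell+g)(I_T+X_T).
\]
Choose $\ell_0,g_0$ so that $c(\ell_0+g_0)\le\frac12$. Then $X_T+\|\dot r\|_{1,T}\le cI_T$. Since $\|p(0)\|\le\Delta/\alpha$, the initial terms of $I_T$ are bounded independently of the costs and of $y(0)$.

2) Now $I_T$ is constant. By part 1), $x,r,u,o$ and $\hat b$ have finite variation, so they converge. Then $\eta$ converges too, and its limit is zero because $\eta\in L^1$. Hence $e\to0$. As $x$ is bounded and $\dot x\to-gp_\infty$, we get $p_\infty=0$.

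From $\eta_\infty=0$ we have $\|\vartheta_\infty\|+|\bar\omega_\infty|\le c\|u_\infty\|$, while $\|u_\infty\|\le\|P^m-P_\infty\|+c\ell\|\vartheta_\infty\|$. For small $\ell_0$, it follows that $\|\hat b_\infty-b\|\le c\ell\|P^m-P_\infty\|$. By hypothesis, $Ax'=\hat b_\infty$ for some $x'\in\X$. The subgradient inequality at $\hat x$ reads
\[
h(x')-h(\hat x)\ge p\T(x'-\hat x)+(y+z)\T(A\hat x-\hat b_\infty).
\]
Here $A\hat x-\hat b_\infty\to z_\infty$ and $y(t)/t\to g\beta z_\infty$. Dividing by $t$ and passing to the limit gives $0\ge g\beta\|z_\infty\|^2$. So $z_\infty=0$ and $w\to0$. By Lemma \ref{lem:opt}(2,3), $x_\infty$ is optimal for $\hat b_\infty$.

Finally, $\one\T w_1\to-(\one\T K\one)\bar\omega_\infty$, and $\one\T K\one>0$ for small $\ell_0$. Thus $\omega_\infty=0$, which gives the stated form of $\hat b_\infty$. The equation $w_\infty=0$ now places $V_\infty-F_\infty$ in $\ker C\cap\range(BC\T)=\{0\}$. Hence $F_\infty=V_\infty$ respects the line limits.
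\end{proof}

\begin{remark}[Lossy AC lines]
For unit voltages and line conductances $Y_{ij}$, take $F_{ij}=B_{ij}\sin\vartheta_{ij}$, the mean of the flows at the two ends. Take $\lambda_j=\sum_iY_{ij}(1-\cos\vartheta_{ij})$, summed over the neighbors of $j$. On the cube $|\vartheta_{ij}|\le a$, both $\psi$ and $\lambda$ are $O(a)$-Lipschitz, and we extend them by clipping their arguments. For small $a$, stability of $A_p$ and $P^l\in\Omega$ give
\[
\sup_t\|\vartheta(t)\|\le c\Big(\|x_p(0)\|+\sup_t\max_{P\in\Omega}\|P^m(t)-P\|\Big).
\]
If the right side is at most $a$, the clipping is never active. Theorem \ref{thm:nonlinear} thus applies to sufficiently lightly loaded lossy AC networks with unit voltages, and the admissible loading does not depend on the tariffs.
\end{remark}

\begin{remark}
The limit need not be optimal for the nonlinear problem. Consider, however, any steady state at nominal frequency that respects the limits, with angle differences $\vartheta'$ realized by angles in the box for $\phi$. It is feasible for $\big(P^m-\lambda(\vartheta'),\psi(\vartheta')\big)$. By Lemma \ref{lem:opt}(2), it is cheaper than the limit by at most $\sqrt2\,G\chi\ell\|\vartheta'-\vartheta_\infty\|$.
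\end{remark}

\section{Limitations under Congestion}
The gains in Section 4 depend on $\U$. For quadratic costs without limits, distributed averaging integral control is optimal and stable for all inertias \cite{ZMD}. We show that one congested line rules this out.

In this section the network is linear. A line $ij$ is \emph{persistently congested} at $P_0^m$ if, for all $P^m$ near $P_0^m$, problem \eqref{eq:olc} is feasible and every optimal solution has $V_{ij}$ at one and the same limit. An equilibrium is \emph{optimal} if $\omega=0$ and $P^l$ is an optimal dispatch.

\subsection{Smooth controllers}
Consider a finite-dimensional controller
\begin{equation}\label{eq:general}
\dot x_c=\Xi_1(x_c,\omega,\vartheta),\qquad P^l=\Xi_2(x_c,\omega_g,\vartheta).
\end{equation}
It may be centralized, know all costs and nominal parameters, and act at every bus regardless of capacity.

\begin{theorem}\label{thm:inertia}
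Let line $ij$ be persistently congested at $P_0^m$. Suppose that \eqref{eq:plant}, \eqref{eq:general} has an equilibrium at $P_0^m$ near which $\Xi_1,\Xi_2$ are continuously differentiable, and at which the Jacobian is Hurwitz. Suppose that the branch of equilibria through it is optimal for $P^m$ near $P_0^m$. Add the inertia $m$ to both $M_i$ and $M_j$, keeping the controller fixed. Then the equilibrium is unstable for all sufficiently large $m$.
\end{theorem}
\begin{proof}
The equilibrium does not depend on $m$. Linearize at $m=0$, and write $s\Theta(s)$ for the transfer matrix from $P^m$ to $\omega$. It is analytic near $s=0$, and it vanishes there because $\omega=0$ along the branch. So $\Theta$ is analytic near zero. The transfer matrix to $\vartheta$ is $C\T\Theta(s)$, and $\vartheta_{ij}$ is constant along the branch. Hence rows $i$ and $j$ of $\Theta(0)$ are equal. The principal submatrix $\Theta_2$ on $\{i,j\}$ therefore has $\det\Theta_2(0)=0$.

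This determinant is not identically zero. Indeed, $\Theta^{-1}=Z+E$, where $Z=Ms^2+Ds$ and $E(s)$ collects the network, the governors and the controller. As $s\to\infty$, the columns of $E$ are $O(s)$ at generator buses and $O(1)$ at load buses. Thus $EZ^{-1}\to0$ and $Z\Theta\to I$. As $Z$ is diagonal, $\Theta_2(s)$ is nonsingular for large $s$.

Consider
\[
\delta_m(s)=\det\big(I+ms^2\Theta_2(s)\big)=1+ms^2\operatorname{tr}\Theta_2(s)+m^2s^4\det\Theta_2(s).
\]
As $s\to0$, we have $s^4\det\Theta_2(s)\sim c_2s^{q}$ with $c_2\ne0$ and an integer $q\ge5$. Likewise, $s^2\operatorname{tr}\Theta_2(s)\sim c_1s^{a}$ with $c_1\ne0$ and an integer $a\ge2$, unless the trace vanishes identically, in which case we put $a=\infty$. As $m\to\infty$, the following limits hold locally uniformly for $\varsigma\ne0$:
\[
\begin{array}{lll}
q>2a:&s=m^{-1/(q-a)}\varsigma,\quad&\delta_m(s)/(ms^a)\to c_1+c_2\varsigma^{q-a};\\[3pt]
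q=2a:&s=m^{-1/a}\varsigma,&\delta_m(s)\to1+c_1\varsigma^a+c_2\varsigma^{2a};\\[3pt]
q<2a:&s=m^{-2/q}\varsigma,&\delta_m(s)\to1+c_2\varsigma^q .
\end{array}
\]
Each limit is a nonconstant polynomial in $\varsigma^N$ with nonzero constant term, where $N=q-a$, $a$ and $q$, respectively. In every case $N\ge3$. The zeros include the vertices of a regular $N$-gon centered at the origin, so one has positive real part. By Hurwitz's theorem, $\delta_m$ has a zero $s_0$ with $\operatorname{Re}s_0>0$ for all large $m$.

Choose $v\ne0$ with $v=-ms_0^2\Theta_2(s_0)v$. Drive the linearization for $m=0$ by the input $-ms_0^2ve^{s_0t}$ at buses $i,j$. Its exponential solution has $(\omega_i,\omega_j)=s_0ve^{s_0t}$, so the input equals $-m(\dot\omega_i,\dot\omega_j)$. This is a nonzero unforced solution of the linearization with the added inertia. Hence $s_0$ is an eigenvalue, and the equilibrium is unstable by Lyapunov's indirect method.
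\end{proof}

\subsection{Passive controllers}
Discontinuous controllers are outside Theorem \ref{thm:inertia}. The next result requires no regularity of the controller. It addresses instead the passivity inequality by which stability for all inertias is normally proved.

\begin{theorem}\label{thm:passive}
Suppose there are no governors and line $ij$ is persistently congested at $P_0^m$. Let the optimal dispatch $P^*(P^m)$ be unique near $P_0^m$ and differentiable at $P_0^m$, with Jacobian $J^*$. Start a closed loop at an optimal equilibrium for $P_0^m$, and apply the constant disturbance $P_0^m+v$. Suppose that, for all small $v\perp\one$, the flows converge to the new optimal flows and
\begin{equation}\label{eq:passive}
\int_0^T\omega\T\big(P^l-P^*(P_0^m)\big)\,dt\ge0\qquad\text{for all }T.
\end{equation}
Then $J^*(\mathbf e_i-\mathbf e_j)=\mathbf e_i-\mathbf e_j$. In particular, no such controller exists if $P_i^*$ or $P_j^*$ is locally constant.
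\end{theorem}
\begin{proof}
Let $\tilde\theta=\theta-\theta(0)$. By \eqref{eq:plant},
\[
\tfrac12\tfrac d{dt}\big(\omega\T M\omega+\tilde\theta\T L\tilde\theta\big)=v\T\omega-\omega\T D\omega-\omega\T\big(P^l-P^*(P_0^m)\big).
\]
Integration and \eqref{eq:passive} give $v\T\tilde\theta(T)\ge0$. Let $L^+$ be the pseudoinverse of $L$. Since $v\perp\one$, letting $T\to\infty$ yields
\[
v\T L^+\big(v-P^*(P_0^m+v)+P^*(P_0^m)\big)\ge0 .
\]
Scaling $v$ to zero shows that $H=L^+(I-J^*)$ satisfies $v\T Hv\ge0$ on $\one^\perp$.

Put $a=\mathbf e_i-\mathbf e_j$. Persistent congestion gives $a\T H=0$. For $v\perp\one$ and all real $t$,
\[
0\le(a+tv)\T H(a+tv)=t\,v\T Ha+t^2v\T Hv .
\]
Hence $v\T Ha=0$, and $Ha=0$ because $Ha\perp\one$. Power balance gives $(I-J^*)a\perp\one$, and $L^+$ is injective on $\one^\perp$. So $J^*a=a$. This is impossible if row $i$ or row $j$ of $J^*$ is zero.
\end{proof}

\begin{remark}
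There is no conflict with the Lyapunov proofs in \cite{MZL,CZL,Wang}. Their controllers receive $P^m$ as a further input, in effect, and obtain it from the exact machine constants. Theorems \ref{thm:inertia} and \ref{thm:passive} also leave room for time-varying or adaptive controllers that are not passive.
\end{remark}

\section{Case studies}
We give two analytic examples.

\subsection{Two buses}
Take two identical generator buses joined by a line with parameter $B$, and hold the line at its limit by integral action:
\[
P_1^l=-P_2^l=x_c,\qquad\dot x_c=k_I(\vartheta_{12}-\overline F_{12}/B).
\]
The difference mode has the characteristic polynomial $Ms^3+Ds^2+2Bs+2k_I$. It is Hurwitz exactly when $0<k_I<BD/M$. A bound on $M$ thus permits a tuning, but no tuning serves all $M$. Theorem \ref{thm:inertia} shows that no smooth redesign of the form \eqref{eq:general} removes this obstruction, on any network.

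\subsection{Three buses with nonsmooth costs}
Take the path $1$--$2$--$3$ with $B=I$ and no controllable load at bus $2$. Let $f=|P_1|+2|P_3|$, with $|P_1|,|P_3|\le5$, $|F_{12}|\le1$ and $|F_{23}|\le5$. For $P^m$ near $(0,2,1)$, the cheaper bus absorbs as much as its line allows, so
\[
P^*=(P_1^m+1,\ 0,\ P_2^m+P_3^m-1).
\]
Line $12$ is persistently congested, and Theorem \ref{thm:inertia} applies. Since $P_2^*$ is constant, Theorem \ref{thm:passive} excludes every optimal controller satisfying \eqref{eq:passive}. Explicitly, a balanced change $v$ leaves $\theta_1-\theta_2$ fixed and raises $\theta_2-\theta_3$ by $v_2$. Thus $v\T\tilde\theta\to-v_2v_3$, which is negative for $v=\epsilon(-2,1,1)$. Both obstructions therefore occur on a radial network, for an open set of disturbances. Once the inertias and dampings are confined to a compact box, Theorem \ref{thm:linear} supplies a tuning that works for this cost and for every other separable convex cost.

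\section{Conclusion}
For separable convex costs, a sufficiently slow distributed load frequency controller can be tuned without reference to the costs. On a linear network, a compact set of stable machine models and a delay bound suffice. Without delays and with accurate damping data, small nonlinear flow and loss terms are tolerated too. Under persistent congestion, smooth time-invariant controllers cannot dispense with an inertia bound, and passivity is available at a differentiable optimum only in a collocated case.

The margins are conservative. The constant $\chi$ can be large on meshed networks, we have not estimated $\ell_0$, and we report no simulations. Large damping errors and delays are covered only for the linear network. Combining them with nonlinear flows, and finding margins of practical size, remain open.

\end{document}
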